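\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newcommand{\Flat}{\mathrm{Flat}^Q}
\newcommand{\Egen}{\mathcal E_{\mathrm{gen}}}
\newcommand{\Csec}{C_{\mathrm{sec}}}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dvg}{div}

\begin{document}
\title{A Direct Proof that Quotient Flatness Implies Generalization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
This paper gives a shorter proof of Miyagawa's theorem that quotient flatness
implies generalization under local covering, and of its companion, that quotient
linear stability implies quotient flatness.
The existing proof first establishes a smoothness theorem for the input gradients
of the model.
We bypass that stage: the prediction at a test point equals the prediction at a
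nearby training point after a rank-one change of the first layer, and the
Cauchy--Schwarz inequality then bounds the test error.
For stability, we replace a fourth-moment estimate on the samplewise gradients by
the scalar inequality $(\lambda-2)^2\ge0$.
Each proof takes one paragraph and needs no additional hypothesis.
Both conclusions become slightly stronger. The generalization bound holds with
$(s+t)^2$ in place of $2(s^2+t^2)$, and the batch size is replaced by the expected
rank of the mini-batch Hessian.
\end{abstract}

\section{Introduction}
A common account of why Stochastic Gradient Descent (SGD) generalizes has two
parts: SGD can settle only at flat minima, and flat minima predict well on new
data \cite{hochreiter1997,keskar2017,wu2018}. Ma and Ying \cite{ma2021} proved a
version of both parts for interpolating networks. Miyagawa \cite{miyagawa2026}
carried their program over to the quotient of the parameter space by
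function-preserving symmetries. The main theorem of that paper
\cite[Thm.~4]{miyagawa2026} bounds the population error in terms of
\textit{quotient flatness}, the trace of the Riemannian Hessian of the training
loss. A companion result \cite[Thm.~2]{miyagawa2026} bounds this trace at linearly
stable solutions. Each proof passes through quantities that are absent from its
conclusion.

The first detour concerns input smoothness. Following \cite{ma2021}, the proof of
the main theorem introduces the gradient with respect to the first-layer
preactivations. It expresses both the input gradient and the weight gradient
through this vector, eliminates the vector between the two resulting norm
estimates, and averages to obtain a smoothness theorem. That theorem is then
inserted into a covering argument.

The second detour concerns fourth moments. The stability proof expands the squared
mini-batch Hessian into a double sum over the batch, discards the off-diagonal
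terms, compares the fourth moment of the samplewise gradients with the second, and
solves a quadratic inequality. We therefore ask: \textit{Can the test error and
the Hessian trace be bounded directly, with no loss in the constants?}

We show that they can. Let $W$ be the first-layer matrix, $x_i$ a training point,
and $x$ a test point near $x_i$. Then
\[
Wx=(W+D)\,x_i,
\qquad\text{where}\qquad
D=\frac{W(x-x_i)\,x_i^\top}{\|x_i\|_2^2}.
\]
Testing at $x$ is thus the same as perturbing the weights and evaluating at $x_i$,
and flatness measures the sensitivity of the training outputs to such
perturbations. The idea of exchanging input perturbations for weight perturbations
comes from \cite{ma2021,petzka2021}. Our observation is that this single
substitution can take the place of the whole smoothness stage.

For stability, we use the fact that the Hessian of a mini-batch of size $B$ has at
most $B$ nonzero eigenvalues. Completing a square in each of them gives an
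inequality that is already linear in the trace, so it only remains to take
expectations.

Together these arguments prove
$\text{quotient linear stability}\Rightarrow\text{quotient flatness}
\Rightarrow\text{generalization}$
under the hypotheses of \cite{miyagawa2026}. The proofs use elementary calculus
and linear algebra, and they invoke no result from the cited papers.

\section{Related Work}
\subsection{Flatness, Input Perturbations, and Stability}
The comparison of input gradients with first-layer gradients through two
chain-rule formulas is due to \cite{ma2021}. It is extended to vector outputs and
deeper layers in \cite{chen2026}, and to quotient gradients in
\cite{miyagawa2026}. Ma and Ying also turn a perturbation of the input into a
perturbation of the first layer. They do so in addition to the gradient
comparison, in order to extend it from a training point to a neighborhood.
Petzka et al.\ \cite{petzka2021} base their theory of relative flatness on the
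identity $W(x+Ax)=(W+WA)x$, which they average over scaled orthogonal matrices
$A$. Our substitution is the rank-one case of their identity, with $A$ chosen
separately for each test point.

Linear stability was studied as a mechanism for selecting minima in
\cite{wu2018}, and an exact mean-square criterion appears in \cite{mulayoff2024}.
For batch size one and learning rate $\eta$, the bound $2/\eta$ on the Hessian
trace is proved in \cite{wu2023}, and earlier for least squares in
\cite{defossez2015}. The bound in \cite{miyagawa2026} is $2B/\eta$. We are not
aware of an earlier statement in terms of the expected rank.

\subsection{Symmetry and Quotient Hessians}
Rescaling a ReLU network can change its Euclidean sharpness while leaving its
predictions fixed \cite{dinh2017}. In response, Rangamani et al.\
\cite{rangamani2019} measured sharpness by the spectral norm of the Riemannian
Hessian on a quotient manifold, and Pittorino et al.\ \cite{pittorino2022} studied
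loss landscapes empirically after removing symmetries. The closest work to ours is
\cite{miyagawa2026}. We take from it the setting, the hypotheses, the statements
to be proved, and the final summation over the cells of the cover.

\section{Preliminaries}\label{sec:setup}
Consider models $f_\theta:\mathcal X\to\mathbb R$ with
$\mathcal X\subset\mathbb R^d$, and a Lie group or finite group $G$ that acts
smoothly on the parameters without changing $f_\theta$. On a stratum
$\Theta_{\mathrm{reg}}$ where the action is free and proper, the orbits form a
manifold $\mathcal M=\Theta_{\mathrm{reg}}/G$. For training data
$(x_i,y_i)_{i=1}^n$, the outputs $\bar f_i([\theta]):=f_\theta(x_i)$ and the loss
$\bar L:=\frac1{2n}\sum_{i}(\bar f_i-y_i)^2$ are functions on $\mathcal M$.
Throughout, $[\theta_\star]$ is an \textit{interpolation solution} near which the
$\bar f_i$ are smooth. We write $F:=f_{\theta_\star}$ for the learned function, so
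that $F(x_i)=y_i$ for all $i$.

\paragraph{Metric and flatness.}
Fix any Riemannian metric $g^Q$ on $\mathcal M$, with gradient $\nabla^Q$. Put
$\mathcal H:=T_{[\theta_\star]}\mathcal M$ and
$a_i:=\nabla^Q\bar f_i([\theta_\star])\in\mathcal H$. Norms and traces on
$\mathcal H$ refer to $g^Q$.

\begin{definition}[Quotient flatness \cite{miyagawa2026}]
$\Flat:=\Tr\,\mathrm{Hess}_{\mathcal M}\bar L([\theta_\star])$.
\end{definition}

We need the usual Gauss--Newton identity \cite{ma2021,miyagawa2026}, which is an
instance of the product rule.

\begin{proposition}[Gauss--Newton identity]\label{prop:gn}
We have $\Flat=\frac1n\sum_{i=1}^n\|a_i\|^2$.
See Appendix~\ref{app:gn} for the proof.
\end{proposition}

\section{Stability and Low Batch Rank Imply Quotient Flatness}
Let $\eta>0$ be the learning rate, and let $I=(i_1,\dots,i_B)$ be a mini-batch
drawn uniformly with replacement. One step of SGD, linearized at
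$[\theta_\star]$, acts on $\mathcal H$ as the self-adjoint operator
\[
M_I:=\Id-\eta A_I,
\qquad
A_I\xi:=\frac1B\sum_{b=1}^B g^Q(a_{i_b},\xi)\,a_{i_b}.
\]

\begin{definition}[Quotient linear stability \cite{miyagawa2026}]\label{def:stab}
The solution $[\theta_\star]$ is one-step mean-square quotient linearly stable,
or simply \emph{stable}, if $\mathbb E\|M_I\xi\|^2\le\|\xi\|^2$ for every
$\xi\in\mathcal H$.
\end{definition}

\begin{theorem}[Stability implies quotient flatness]\label{thm:stab}
If $[\theta_\star]$ is stable, then
\begin{equation}\label{eq:stab}
\Flat\le\frac2\eta\,\mathbb E[\rank A_I]\le\frac{2B}{\eta}.
\end{equation}
See Appendix~\ref{app:stab} for the proof.
\end{theorem}

The outer inequality is \cite[Thm.~2]{miyagawa2026}. The middle term explains the
factor $B$: on average, stability allows curvature $2/\eta$ in each direction that
a mini-batch can move. For $B\ge2$ the second inequality is strict, because an
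index is repeated with positive probability.

\section{Quotient Flatness Directly Implies Generalization}
We now turn to the main theorem. Let $\mathbb P_X$ be the test distribution on
$\mathcal X$, let $f^\star$ be the target function, and set
\[
\Egen:=\mathbb E_{X\sim\mathbb P_X}\bigl[(F(X)-f^\star(X))^2\bigr].
\]
Fix $\varepsilon>0$, $\delta\in[0,1)$ and $\nu\ge1$, and write
$B(x_i,\varepsilon):=\{x\in\mathcal X:\|x-x_i\|_2<\varepsilon\}$. The hypotheses
of \cite{miyagawa2026} are as follows.

\begin{description}
\item[(H1) First layer.] A local gauge-fixing section represents $[\theta_\star]$
by parameters $(W,\vartheta)$ with $F(x)=\tilde f(Wx,\vartheta)$, where
$\tilde f(\cdot,\vartheta)$ is differentiable at each $Wx_i$. The gradient $J_i$
of $W'\mapsto\tilde f(W'x_i,\vartheta)$ at $W'=W$ satisfies
$\|J_i\|_{\mathrm F}\le\Csec\|a_i\|$ in Frobenius norm. Moreover,
$\rho:=\min_i\|x_i\|_2>0$.

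\item[(H2) Balanced covering.] There are disjoint measurable cells
$V_i\subset B(x_i,\varepsilon)$ with $\mathbb P_X(V_i)\le\nu/n$ and
$\mathbb P_X(\bigcup_iV_i)\ge1-\delta$.

\item[(H3) Target.] The labels are $y_i=f^\star(x_i)$, the function $f^\star$ is
$L_\star$-Lipschitz, and $|F|,|f^\star|\le M$ on $\mathcal X$.

\item[(H4) Local affinity.] $F(x)=F(x_i)+\nabla_xF(x_i)^\top(x-x_i)$ for
$x\in B(x_i,\varepsilon)$.
\end{description}

We have made explicit two conventions that the proofs in \cite{miyagawa2026} use:
the labels are values of $f^\star$, and $J_i$ is the gradient over all matrices
$W'$, whether or not they lie in the gauge slice. Put
\[
\Lambda_\star:=\|W\|_{\mathrm{op}},
\qquad
K:=\Lambda_\star\Csec/\rho .
\]

\begin{theorem}[Quotient flatness implies generalization]\label{thm:main}
Under \textup{(H1)--(H4)},
\begin{align}
\Egen
&\le\nu\varepsilon^2\Bigl(K\sqrt{\Flat}+L_\star\Bigr)^2+4M^2\delta
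\label{eq:sharp}\\
&\le2\nu\varepsilon^2
\left(\frac{\Lambda_\star^2\Csec^2}{\rho^2}\,\Flat+L_\star^2\right)+4M^2\delta.
\label{eq:original}
\end{align}
See Appendix~\ref{app:main} for the proof.
\end{theorem}

The bound \eqref{eq:original} is exactly \cite[Thm.~4]{miyagawa2026}. The only
earlier statement used in our proof is Prop.~\ref{prop:gn}. In particular, the
proof needs no formula for $J_i$ or for $\nabla_xF$, and no smoothness theorem.
The input-smoothness estimate \cite[Thm.~1]{miyagawa2026} can still be read off
afterwards (Remark~\ref{rem:smooth}).

Substituting \eqref{eq:stab} into \eqref{eq:sharp} gives the following
strengthening of \cite[Cor.~2]{miyagawa2026}.

\begin{corollary}[Stability implies generalization]\label{cor:main}
Assume \textup{(H1)--(H4)}, and let $[\theta_\star]$ be stable. With
$r:=\mathbb E[\rank A_I]\le B$,
\[
\Egen\le\nu\varepsilon^2\Bigl(K\sqrt{2r/\eta}+L_\star\Bigr)^2+4M^2\delta .
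\]
\end{corollary}

One neuron shows that the first term of this bound cannot be multiplied by a
constant smaller than one. Take $f(x)=v\,\mathrm{ReLU}(wx)$ on
$\mathcal X=[0,2]$, with $v,w>0$ and the symmetry $(v,w)\mapsto(v/c,cw)$ for
$c>0$. Give the quotient the coordinate $q=vw$, the metric $dq^2$, and the section
$v=1$. For the single sample $(x_1,y_1)=(1,q_\star)$ with $q_\star>0$, we have
$\Flat=\Csec=\rho=1$ and $K=q_\star$. Every mini-batch has $A_I=\Id$. Hence the
solution is stable for $\eta=2$, and the first inequality in \eqref{eq:stab} is an
equality for every $B$. Now let $f^\star(x)=q_\star-L_\star(x-1)$, and let
$\mathbb P_X$ be the point mass at $1+\varepsilon'$, where
$0<\varepsilon'<\varepsilon\le1$. Then (H2) holds with $\nu=1$ and $\delta=0$, and
$\Egen=(\varepsilon')^2(K+L_\star)^2$. As $\varepsilon'\to\varepsilon$, this tends
to the common value of the bounds in \eqref{eq:sharp} and Cor.~\ref{cor:main}.

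\section{Limitations}
The proofs in \cite{miyagawa2026} are already elementary, so the gain is modest in
absolute terms. We remove the smoothness stage and the fourth-moment estimate,
while the Gauss--Newton identity, the multiplicative first layer, and the
summation over cells remain. We also inherit the restrictions of that paper,
including square loss, exact interpolation, local affinity, and a regular stratum.
Finally, we do not revisit its higher-order moment estimates, which play no part
in its generalization bounds.

\appendix
\section{Proofs}

\subsection{Proof of Prop.~\ref{prop:gn}}\label{app:gn}
\begin{proof}
The trace of the Hessian is the divergence of the gradient. Since
$\nabla^Q\bar L=\frac1n\sum_i(\bar f_i-y_i)\nabla^Q\bar f_i$, the product rule
gives
\[
\dvg\nabla^Q\bar L
=\frac1n\sum_{i=1}^n
\Bigl(\|\nabla^Q\bar f_i\|^2+(\bar f_i-y_i)\dvg\nabla^Q\bar f_i\Bigr),
\]
and each $\bar f_i-y_i$ vanishes at $[\theta_\star]$. \qed
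\end{proof}

\subsection{Proof of Thm.~\ref{thm:stab}}\label{app:stab}
\begin{proof}
Summing Definition~\ref{def:stab} over an orthonormal basis of $\mathcal H$ gives
$\mathbb E\Tr(M_I^2-\Id)\le0$. Zero eigenvalues of $\eta A_I$ contribute nothing
to this trace, and each nonzero eigenvalue $\lambda$ contributes
\[
(1-\lambda)^2-1=2\lambda-4+(\lambda-2)^2\ge2\lambda-4 .
\]
Hence $0\ge2\eta\,\mathbb E[\Tr A_I]-4\,\mathbb E[\rank A_I]$. Here
$\mathbb E[\Tr A_I]=\frac1n\sum_i\|a_i\|^2=\Flat$ by Prop.~\ref{prop:gn}, and
$\rank A_I\le B$ because the range of $A_I$ lies in the span of
$a_{i_1},\dots,a_{i_B}$. \qed
\end{proof}

\subsection{Proof of Thm.~\ref{thm:main}}\label{app:main}
\begin{proof}
For $x\in V_i$, put $u:=x-x_i$ and $D:=Wu\,x_i^\top/\|x_i\|_2^2$. Then
$\|D\|_{\mathrm F}=\|Wu\|_2/\|x_i\|_2\le\Lambda_\star\varepsilon/\rho$. Since
$Dx_i=Wu$, we have for $t$ near $0$
\begin{equation}\label{eq:swap}
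F(x_i+tu)=\tilde f\bigl((W+tD)x_i,\vartheta\bigr).
\end{equation}
At $t=0$ the left side has derivative $F(x)-y_i$ by (H4), and the right side has
derivative $\langle J_i,D\rangle_{\mathrm F}$ by the definition of $J_i$. So
Cauchy--Schwarz, (H1) and (H3) give
\[
|F(x)-f^\star(x)|
\le|\langle J_i,D\rangle_{\mathrm F}|+|y_i-f^\star(x)|
\le\varepsilon\,\bigl(K\|a_i\|+L_\star\bigr).
\]
Outside the cells, $|F-f^\star|\le2M$. Squaring and integrating with (H2) yields
\[
\Egen\le\nu\varepsilon^2\cdot\frac1n\sum_{i=1}^n\bigl(K\|a_i\|+L_\star\bigr)^2
+4M^2\delta .
\]
The triangle inequality in $\mathbb R^n$ and Prop.~\ref{prop:gn} now give
\eqref{eq:sharp}, and $(s+t)^2\le2(s^2+t^2)$ gives \eqref{eq:original}. \qed
\end{proof}

\begin{remark}\label{rem:smooth}
In \eqref{eq:swap}, $F$ is given near $x_i$ by the formula in (H1), so
$\mathcal X$ need not be open or convex. The identity uses only (H1) and holds for
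every $u\in\mathbb R^d$. Its derivative at $t=0$ gives
$\nabla_xF(x_i)^\top u=\langle J_i,D\rangle_{\mathrm F}\le K\|a_i\|\,\|u\|_2$, and
therefore $\|\nabla_xF(x_i)\|_2\le K\|a_i\|$. By Prop.~\ref{prop:gn},
$\frac1n\sum_i\|\nabla_xF(x_i)\|_2^2\le K^2\,\Flat$, which is
\cite[Thm.~1]{miyagawa2026}.
\end{remark}

\end{document}
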